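# Tight Bounds for Best Arm Identification in Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant factor, the optimal expected time to identify the best $K$ of $L$ items from cascading feedback, for every instance and every risk $\delta\le 1/4$. We also give an algorithm, CascadeLUCB, for any tolerance $\epsilon\ge0$. Up to a constant, its guarantee is never worse than that of Zhong, Cheung and Tan (2020), and it is polynomially better on natural families of instances. The analysis converts observations into time steps through a norm that charges each item according to its own click probability. For $\epsilon=0$, CascadeLUCB at risk $\delta$ is as fast, up to a constant, as the best algorithm tuned to the instance at risk $\delta/(K\log(eL/\Delta_K))$, where $\Delta_K$ is the smallest gap. No algorithm can remove the factor $K$ from this statement.

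## 1. Introduction

A recommender system shows a list of $K$ items chosen from $[L]:=\{1,\dots,L\}$. In the *cascading bandit* model (Craswell et al., 2008; Kveton et al., 2015), the user reads down the list and leaves at her first click. A popular item therefore hides the items placed after it. We ask how many users are needed to find the $K$ items with the largest click probabilities, with error probability at most $\delta$.

Zhong et al. (2020) introduced this problem and proved upper and lower bounds on its time complexity. Their upper bound uses the feedback rate of the least informative list and ignores the variances of the clicks. Their lower bound uses the feedback rate of the most informative list. Each bound can be off by a polynomial factor.

**Main Contributions.** We close this gap.

1. We design CascadeLUCB and bound its time complexity with high probability and in expectation (Theorem 4.1). On every instance and for every tolerance, the bound is at most a constant times that of Zhong et al. (Proposition 4.2).
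2. For exact identification, we prove a lower bound (Theorem 4.3) that is tight up to a universal constant for all instances and all $\delta\le1/4$ (Theorem 4.5).
3. CascadeLUCB, which does not know the instance, attains this optimum up to a constant once $\delta\le 1/(K\log(eL/\Delta_K))$ (Corollary 4.6). At larger $\delta$ it loses at most a factor $O(\log K+\log\log(eL/\Delta_K))$, and the term $\log K$ is unavoidable (Proposition 4.8).

**Literature review.** We begin with classical bandits. Our sampling rule and its analysis through "needy" items descend from LUCB (Kalyanakrishnan et al., 2012). Kaufmann and Kalyanakrishnan (2013) added KL confidence bounds and optimized over a separating threshold. Simchowitz et al. (2017) used different confidence levels for upper and lower bounds. Chen et al. (2016) obtained gap-dependent bounds with $\log K$ in place of $\log L$, and Jun et al. (2016) studied batches of pulls. Garivier and Kaufmann (2016) found the exact constant for $K=1$ as $\delta\to0$.

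For Gaussian rewards and randomly labeled items, the top-$K$ complexity is known up to doubly logarithmic factors (Chen et al., 2017), and up to constants when $K=1$ (Aronow et al., 2026; Yao et al., 2026). None of these works has feedback in which one item hides another.

For cascading bandits, the benefit of variance-aware confidence bounds is known in regret minimization (Kveton et al., 2015; Vial et al., 2022). Du et al. (2024) give worst-case bounds for policy identification in cascading reinforcement learning. Balagopalan et al. (2026) convert the algorithm of Zhong et al. to the fixed-budget setting. We know of no earlier improvement of the fixed-confidence bounds of Zhong et al.

## 2. Problem Setup

Let $1\le K<L$. An *instance* is a vector $w\in[0,1]^L$ whose $K$-th largest entry exceeds its $(K+1)$-th largest. An *arm* is an ordered list of $K$ distinct items.

At each time step the agent pulls an arm, and each item $i$ is attractive with probability $w_i$, independently of everything else. The agent observes the listed items up to and including the first attractive one, which is *clicked*. If none is attractive, all $K$ are observed. Equivalently, each item has its own i.i.d. $\mathrm{Bern}(w_i)$ sequence, and each observation of the item reads the next entry.

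In the analysis we number the items so that $w_1\ge\dots\ge w_L$. Items $i\le K$ are *optimal*, and item $i$ is *$\epsilon$-optimal* if $w_i\ge w_K-\epsilon$. An arm is $\epsilon$-optimal if all its items are. The gaps are $\Delta_i=w_i-w_{K+1}$ for $i\le K$ and $\Delta_i=w_K-w_i$ for $i>K$.

An algorithm is *$(\epsilon,\delta,K)$-PAC* if, on every instance, it stops at an almost surely finite time $\mathcal T$ and returns an $\epsilon$-optimal arm with probability at least $1-\delta$. We write $\hat S$ for the set of returned items and $N_i$ for the total number of observations of item $i$. As in Zhong et al.,
$$\mathbb T^*(w,\epsilon,\delta,K):=\inf\{\mathbb E_w\mathcal T:\ \text{the algorithm is }(\epsilon,\delta,K)\text{-PAC}\}.$$
The algorithm in this infimum may be tuned to $w$, but it must be correct on all instances.

Throughout, $\epsilon\in[0,1]$ and $\delta\in(0,1/4]$. We write $V(p)=p(1-p)$, and $d(p,q)$ for the KL divergence between $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$. We set $1/\infty=0$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

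## 3. Algorithm

The observations of each item are split into consecutive *blocks* $s=0,1,2,\dots$, where block $s$ holds $2^s$ observations. The $r$-th item to open its block $s$ receives *ticket* $r$ for that block. All ties are broken by label. Set
$$\beta(r,s):=\log\frac{9r^2(s+1)^2}{\delta}.$$

**Algorithm 1: TwoLists$(\epsilon,\delta,K)$**

Set $\ell_i=0$ and $u_i=1$, and open block $0$, for every item $i$. Then repeat the following *round*.

1. Let $A$ consist of the $K$ items with the largest $\ell_i$. If $\min_{i\in A}\ell_i\ge\max_{j\notin A}u_j-\epsilon$, return $A$. Otherwise the round is *played*.
2. Call item $i$ *wide* if $u_i-\ell_i>\epsilon/2$.
3. Pull $A$, with its wide items first, in increasing order of $\ell_i$.
4. Order the items outside $A$ with the wide ones first, in decreasing order of $u_j$, and pull the first $K$. If $L<2K$, fill the end of the list from $A$ and discard the outcomes of these fillers.
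5. Add each observation to its item's open block. For each item $i$ whose block $s$ is now full, with mean $\hat p$ and ticket $r$, set
$$u_i\leftarrow\min\big\{u_i,\ \max\{q:2^sd(\hat p,q)\le\beta(K,s)\}\big\},$$
$$\ell_i\leftarrow\max\big\{\ell_i,\ \min\{q:2^sd(\hat p,q)\le\beta(r,s)\}\big\},$$
and open its block $s+1$.

The upper bounds need to hold only for the $K$ optimal items. We want the lower bounds to hold for all items, and the tickets restrict the union bound for each block to the items that reach it.

Algorithm 1 may fail to stop when a confidence bound is wrong. We remedy this with the parallel simulation of Chen and Li (2015).

**CascadeLUCB$(\epsilon,\delta,K)$** runs independent copies $k=1,2,\dots$ of Algorithm 1. Copy $k$ has risk $2^{-k}\delta$ and uses the time steps that are odd multiples of $2^{k-1}$. The first answer is returned.

## 4. Main results

Section 5 outlines the arguments, and Appendix B contains the complete proofs.

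### 4.1. Upper bound

For $z\in[0,\infty)^L$, define the *cascade norm*
$$\|z\|:=\sum_{i=1}^L\Big(w_i+\frac1K\Big)z_i+\max_i z_i .$$
It is monotone and subadditive. For a threshold $x\in I:=(w_{K+1},w_K)$, put
$$a_i(x):=\frac1{d(w_i,x)},\qquad b_i(x):=\frac1{d(x,w_i)}.$$
We drop the argument $x$ when it is clear. Also put
$$h_i:=\frac{V(w_i)}{(\Delta_i+\epsilon)^2}+\frac1{\Delta_i+\epsilon}.$$
Our bound is $H:=\min\{H_1,H_2\}$, where
$$H_1:=\min_{x\in I}\Big\|\Big(1+b_i+a_i\log\frac{K\log(e+a_i)}{\delta}\Big)_{i}\Big\|,\qquad H_2:=\Big\|\Big(h_i\log\frac{L\log(e+h_i)}{\delta}\Big)_i\Big\|.$$
Minima over $I$, here and below, are attained because the functions are continuous and diverge at both ends.

**Theorem 4.1.** *CascadeLUCB is $(\epsilon,\delta,K)$-PAC. There is a universal constant $c$ such that, on every instance, it returns an $\epsilon$-optimal arm within $cH$ steps with probability at least $1-\delta$. Moreover, $\mathbb E\mathcal T\le cH$.*

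**Interpretation of the bound.** One step yields at most one click, at most $K$ observations, and at most one observation of any given item. Collecting $z_i$ observations of each item $i$ therefore takes at least $\sum_iw_iz_i$ steps on average, at least $\sum_iz_i/K$ steps, and at least $\max_iz_i$ steps. The cascade norm adds these three costs.

**Comparison to CascadeBAI.** We recall the bound of Zhong et al. Let $K'$ be the number of $\epsilon$-optimal items and $K_2=\max\{K'-K,1\}$. Let $\bar\Delta_i$ equal $\Delta_i+\epsilon$ for $i\le K$, $\Delta_K-\Delta_i+\epsilon$ for $K<i\le K'$, and $\Delta_i-\epsilon$ for $i>K'$. Their observation counts are
$$\bar T_i\asymp\bar\Delta_i^{-2}\log\Big(\frac L\delta\log\frac{L}{\delta\bar\Delta_i^2}\Big).$$
Sort them as $\bar T_{(1)}\le\dots\le\bar T_{(L)}$, and put $\bar T_{(0)}=0$. With $\mu_k=\sum_{i\le k}\prod_{j<i}(1-w_j)$, define
$$N_{\rm ZCT}:=\sum_{j=1}^{L-K_2}\frac{L-j+1}{\mu_{\min\{K,L-j+1\}}}\big(\bar T_{(j)}-\bar T_{(j-1)}\big).$$
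When $K'<2K-1$, this is at most the part $N_2+N_3$ of their Theorem 4.1, with $N_3$ as in their equation (4.2). Otherwise it is at most the part $N_2'$ of their Proposition C.1. Both comparisons are checked in Appendix B.1.

**Proposition 4.2.** *For all $w$, $\epsilon$ and $\delta$, we have $H\le H_2\lesssim N_{\rm ZCT}$.*

### 4.2. Lower bound

Let $b_{[1]}\ge\dots\ge b_{[L]}$ be the sorted values $b_i(x)$. Define
$$n_i:=1+b_i+a_i\log\frac1\delta,\qquad B:=\max_{r\in[L]}b_{[r]}\log r,$$
$$\Psi(x,\delta):=\|n\|+B,\qquad \Psi(\delta):=\min_{x\in I}\Psi(x,\delta).$$

**Theorem 4.3.** *For every instance, $\mathbb T^*(w,0,\delta,K)\gtrsim\Psi(\delta)$.*

Here $n_i$ is the order of the number of observations needed to place item $i$ on the correct side of $x$. The term $B$ is the wait for the slowest of several tests that run in parallel.

For an example, take $0<\Delta\le1/4$ and $K$ items at each of the weights $\frac12+\Delta$, $\frac12$ and $0$. The lower bound of Zhong et al. has order $\Delta^{-2}\log(1/\delta)$, whereas Theorem 4.3 gives $K\Delta^{-2}\log(1/\delta)$.

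For $\epsilon>0$, Theorem 4.1 is tight in the worst case, up to a logarithm, at each scale $p\le1/2$ of click probabilities.

**Proposition 4.4.** *Let $0<12\epsilon\le p\le1/2$ and $W=L(p+1/K)p/\epsilon^2$. Every instance with $w_1\le p$ has $H\lesssim W\log(L\log(e/\epsilon)/\delta)$. Some such instance has $\mathbb T^*(w,\epsilon,\delta,K)\gtrsim W\log(1/\delta)$.*

### 4.3. Comparison of the upper and lower bounds

In this subsection $\epsilon=0$, and $\mathbb T^*(\delta)$ stands for $\mathbb T^*(w,0,\delta,K)$.

**Theorem 4.5.** *For every instance and every $\delta\le1/4$, $\mathbb T^*(\delta)\asymp\Psi(\delta)$.*

**Corollary 4.6.** *(i) With $\kappa=K\log(eL/\Delta_K)$, CascadeLUCB$(0,\delta,K)$ satisfies*
$$\mathbb E\mathcal T\lesssim\mathbb T^*(\delta/\kappa)\lesssim\Big(1+\frac{\log\kappa}{\log(1/\delta)}\Big)\mathbb T^*(\delta).$$
*(ii) We have $\|h\|\lesssim\mathbb T^*(\delta)\lesssim\|h\|\log(L\log(e/\Delta_K)/\delta)$.*

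**Specialization to two click probabilities.** Suppose the optimal items have weight $w^*$ and the others have weight $w'=w^*-\Delta$. The table covers the five families in the experiments of Zhong et al., for $K\ge4$ and up to logarithmic factors. In each family $h_i\asymp1/\Delta$, so the last column follows from Corollary 4.6.

| $w^*$ | $w'$ | Bound of Zhong et al. | Optimal order, attained by CascadeLUCB |
|---|---|---|---|
| $1/K$ | $1/K^2$ | $LK$ | $L$ |
| $1-1/K^2$ | $1-1/K$ | $LK^2$ | $LK$ |
| $1/\sqrt K$ | $1/K$ | $L\sqrt K$ | $K+L/\sqrt K$ |
| $1-1/K$ | $1-1/\sqrt K$ | $LK$ | $L\sqrt K$ |
| $1-1/K$ | $1/K$ | $L+K^2$ | $K+L/K$ |

When the two weights are comparable, the logarithms also take a simple form.

**Assumption 4.7.** *There are two weights as above, with $w^*\le2w'$ and $1-w'\le2(1-w^*)$.*

**Proposition 4.8.** *Under Assumption 4.7, the following hold.*

*(i)* $\displaystyle \mathbb T^*(\delta)\asymp\frac{V(w^*)}{\Delta^2}\Big[L\Big(w^*+\frac1K\Big)\log\frac1\delta+\log L\Big].$

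*(ii) If $L\ge2K$, then for every $(0,\delta,K)$-PAC algorithm, some relabeling of the items has*
$$\mathbb E\mathcal T\gtrsim\frac{V(w^*)}{\Delta^2}\,L\Big(w^*+\frac1K\Big)\log\frac K\delta.$$

Under Assumption 4.7, the earlier upper bound is thus too large by a factor of order at least $1/V(w^*)$. This factor exceeds $K$ in the low-click regime $w^*\le1/K$.

Part (ii) carries a known effect in classical bandits (Kalyanakrishnan et al., 2012; Chen et al., 2017; Simchowitz et al., 2017) over to our setting. Comparing (i) and (ii) at $w^*=1/2$ shows that no single algorithm avoids the $\log K$ in Corollary 4.6(i).

## 5. Proof sketch

### 5.1. Analysis of partial feedback

Consider $m$ rounds and sets $D_1\supseteq\dots\supseteq D_m\ne\emptyset$. Call round $t$ *productive* if at least one of the following occurs:

- (a) an item of $D_t$ is clicked;
- (b) at least $K$ items of $D_t$ are observed;
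- (c) every item of $D_t$ is observed.

Let $Z_i$ count the observations of $i$ in rounds $t$ with $i\in D_t$. Let $Y$ count the clicks among all these observations. Part (ii) below is a list-scheduling argument in the spirit of Graham (1966).

**Lemma 5.1.** *(i) Every algorithm satisfies $\|(\mathbb EN_i)_i\|\le3\,\mathbb E\mathcal T$. (ii) At most $Y+\frac1K\sum_iZ_i+\max_iZ_i$ rounds are productive.*

The next lemma lets a single test exploit both directions of the KL divergence.

**Lemma 5.2.** *Let $p\ne q$, and let $\bar V$ be the maximum of $V$ between $p$ and $q$.*

*(i) $(p-q)^2/(2\bar V)\le d(p,q)\le(p-q)^2/V(q)$.*

*(ii) $d(\frac{p+q}2,q)\ge d(p,q)/7$.*

*(iii) For every $x\in I$, $\max_ia_i\ge1$ and $b_{[1]}\le8\max_ia_i$.*

Fix $x\in I$ and put $y_i=(w_i+x)/2$. A block of item $i$ is *misleading* if its mean lies strictly on the same side of $y_i$ as $x$. Let $M_i$ be the largest size of a misleading block in the infinite sequence of item $i$, or $0$ if there is none.

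**Lemma 5.3.** *For $z\ge0$, with probability at least $1-3e^{-z}$,*
$$\|M\|\le21\|b\|+14B+35zb_{[1]}.$$
*Consequently, $\mathbb E\|M\|\lesssim\|b\|+B$.*

### 5.2. Proof sketch of Theorem 4.1

**Concentration.** We analyze one run of Algorithm 1. Its bounds are *valid* if $\ell_j\le w_j$ for all $j$ and $u_i\ge w_i$ for all $i\le K$. Let $\mathcal E$ be the event that they are always valid.

**Lemma 5.4.** *We have $\mathbb P(\mathcal E)\ge1-\delta/2$. On $\mathcal E$, any returned arm is $\epsilon$-optimal.*

**Progress.** Fix $x\in I$. Call item $i$ *needy* if it is wide and $\ell_i\le x\le u_i$. Let $D_t$ be the set of needy items at the start of round $t$. These sets decrease, because the intervals only shrink.

The algorithm does not know $x$, so needy items may be hidden behind items that are not needy. We match each such obstacle in the first list with a needy item of larger weight outside $A$. A loss in the first list is then offset by a likely gain in the second.

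**Lemma 5.5.** *Suppose round $t$ is played and starts with valid bounds. Then $D_t\neq\emptyset$, and the round is productive with conditional probability at least $3/4$ given the past.*

**Time complexity.** Lemmas 5.1 and 5.5 bound the number of rounds by a cascade norm.

**Lemma 5.6.** *Fix an integer $m\ge8\log(8/\delta)$, and compute $Z$ over the first $m$ rounds. With probability at least $1-3\delta/4$, either round $m$ is not played or $m\le6\|Z\|$.*

It remains to bound $Z$. For $H_1$, the difficulty is that tickets can be as large as $L$. However, within $m$ rounds a ticket above $600K^2$ can be issued only for a block of size at most $m/(150K)$. The delay that such blocks cause for the $K$ optimal items is less than $m/2$, which can be absorbed.

### 5.3. Proof sketch of Theorems 4.3 and 4.5

Fix an algorithm with $\mathbb E_w\mathcal T<\infty$. For $x\in I$, let $\Lambda_i(x)$ be the likelihood ratio of $\mathrm{Bern}(x)$ to $\mathrm{Bern}(w_i)$ on the $N_i$ observations of item $i$. For nonempty $J\subseteq[L]$, put $\Lambda_J(x)=|J|^{-1}\sum_{i\in J}\Lambda_i(x)$. For a nonempty set $G$ of items, let $\Psi_G(x)$ be $\Psi(x,\delta)$ computed with $n_i$ and $b_i$ set to zero outside $G$.

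**Lemma 5.7.** *There is a universal $c>0$ with the following property. If $\mathbb E_w\mathcal T<c\,\Psi_G(x)$, then some nonempty $J\subseteq G$ satisfies $\mathbb P_w(\Lambda_J(x)<\delta^{1/4})\le1/10$.*

Thus a fast algorithm cannot rule out that some item of $G$ has weight $x$. We apply this to the optimal and the suboptimal items, near a threshold where their costs balance. The algorithm then cannot rule out a change in the optimal arm, which gives Theorem 4.3. For Theorem 4.5, a test tuned to $w$ attains $\Psi(\delta)$ by Lemmas 5.1 and 5.3.

## 6. Summary and Future work

The time complexity of exact identification in cascading bandits is $\Psi(\delta)$ up to universal constants, and CascadeLUCB nearly attains it without knowing the instance.

Several questions remain open. For $\epsilon>0$, we prove tightness only in the worst case and up to a logarithm. We do not show that the iterated logarithm in Corollary 4.6(i) is necessary. The $\log K$ is necessary on some instances but perhaps not on all, and the finer results of Chen et al. (2017), Aronow et al. (2026) and Yao et al. (2026) suggest how it could be refined. Finally, our constants are not optimized, and we report no experiments.

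## A. Useful facts

**Fact A.1 (Chernoff bound).** Let $\hat p$ be the mean of $m$ i.i.d. $\mathrm{Bern}(p)$ variables. For $y\ge p$, $\mathbb P(\hat p\ge y)\le e^{-md(y,p)}$. Hence $\mathbb P(\hat p>p,\ md(\hat p,p)>\beta)\le e^{-\beta}$. The analogous bounds hold for the lower tail.

**Fact A.2 (change of measure).** Let $v,v'\in[0,1]^L$, with $v_i'\in(0,1)$ whenever $v'_i\ne v_i$, and suppose $\mathbb E_v\mathcal T<\infty$. Let $\Lambda$ be the likelihood ratio of $v'$ to $v$ on all observations. For every event $F\subseteq\{\mathcal T<\infty\}$ determined by the history at time $\mathcal T$,
$$\mathbb P_{v'}(F)\ge\mathbb E_v[\Lambda\mathbf 1_F],\qquad \mathbb E_v[-\log\Lambda]=\sum_i\mathbb E_v[N_i]\,d(v_i,v_i')\ge d\big(\mathbb P_v(F),\mathbb P_{v'}(F)\big).$$

See Kaufmann et al. (2016, Lemma 1 and its proof). The fact applies because a cascading algorithm can be viewed as a classical one that reads one observation at a time. Termination under $v'$ is not needed, since one can stop at $\min\{\mathcal T,t\}$ and let $t\to\infty$.

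**Fact A.3.** For $a>0$ and $R\ge1$, put
$$\nu(a,R):=c_0\Big(1+a\log\frac{R\log(e+a)}\delta\Big).$$
If the universal constant $c_0\ge1$ is large enough, then $2^s>\nu(a,R)$ implies $2^s>512\,a\,\beta(R,s)$.

*Proof.* Let $\lambda=\log(R\log(e+a)/\delta)\ge1$ and $v=2^s/a>c_0\lambda$. Then
$$s+1=\log_2(2av)\le2\log_2(2+a)\log_2(2v).$$
So $\beta(R,s)\lesssim\lambda+\log\log_2(2v)$, and $\beta(R,s)<v/512$ for large $c_0$. ∎

We also use the following count. For $\theta\ge1$, the blocks up to and including the first one of size greater than $\theta$ hold at most $4\theta$ observations in total.

## B. Proofs of main results

We first derive the propositions and the corollary, then prove the lemmas, and finish with the three theorems. The lemmas and theorems do not depend on B.1–B.4.

### B.1. Proof of Proposition 4.2

We first relate $N_{\rm ZCT}$ to the published bounds. Suppose $K'<2K-1$. Summation by parts turns the first $L-K+1$ terms into
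$$\frac1{\mu_K}\sum_{j\le L-K}\bar T_{(j)}+\frac K{\mu_K}\bar T_{(L-K+1)},$$
whose first part is their $N_2$. In the remaining terms, use their bound $k/\mu_k\le2$ whenever $k\le1/w_1$. Summing by parts again, together with the term $K\bar T_{(L-K+1)}/\mu_K$, gives their expression (4.2) for $N_3$. If $K'\ge2K-1$, every denominator is $\mu_K$, and summation by parts gives at most their $N_2'$.

Now we prove the proposition. Every item has $\bar\Delta_i\le\Delta_i+\epsilon$. The $K_2+1$ items $j=K,\dots,K+K_2$ have $\bar\Delta_j\le\Delta_K+\epsilon\le\Delta_i+\epsilon$ for every $i$. Since $h_i\le3(\Delta_i+\epsilon)^{-2}$, it follows that
$$h_i\log\frac{L\log(e+h_i)}\delta\lesssim\min\{\bar T_i,\bar T_{(L-K_2)}\}=\sum_{j=1}^{L-K_2}\big(\bar T_{(j)}-\bar T_{(j-1)}\big)\mathbf 1\{i\in G_j\},$$
where $G_j$ consists of the $L-j+1$ items with the largest $\bar T_i$.

It suffices to show that $\|\mathbf 1_G\|\le3|G|/\mu_k$ for every nonempty $G$, where $k=\min\{K,|G|\}$. We have $\|\mathbf 1_G\|=1+|G|/K+\sum_{i\in G}w_i$. The first two terms are each at most $|G|/\mu_k$, because $\mu_k\le k$. For the third, both $w_i$ and $\prod_{j<i}(1-w_j)$ are nonincreasing in $i$, so Chebyshev's sum inequality gives
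$$\frac{\mu_k}{|G|}\sum_{i\in G}w_i\le\frac{\mu_k}k\sum_{i\le k}w_i\le\sum_{i\le k}w_i\prod_{j<i}(1-w_j)\le1.\qquad∎$$

### B.2. Proof of Proposition 4.4

If $w_1\le p$, then $h_i\le2p/\epsilon^2$ and $\|\mathbf 1\|\le2L(p+1/K)$. This gives the bound on $H$.

For the lower bound, take $w_i=p$ for $i<K$, $w_K=p-2\epsilon$, $w_{K+1}=p-4\epsilon$, and $w_j=p-5\epsilon$ for $j>K+1$. The only $\epsilon$-optimal set is $[K]$.

Raising any one item $j>K$ to $p$, or lowering any one item $i\le K$ to $p-6\epsilon$, gives an instance on which $[K]$ is not $\epsilon$-optimal. All weights lie in $[p/2,p]$, so each change has divergence at most $144\epsilon^2/p$ by Lemma 5.2(i). Fact A.2 with $F=\{\hat S=[K]\}$ gives $\mathbb EN_i\gtrsim p\epsilon^{-2}\log(1/\delta)$ for every $i$. Lemma 5.1(i) completes the proof. ∎

### B.3. Proof of Corollary 4.6

(i) For $\delta'\le\delta$, the definition gives
$$\frac{\Psi(\delta')}{\log(1/\delta')}\le\frac{\Psi(\delta)}{\log(1/\delta)}.$$
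With Theorem 4.5, this proves the second inequality.

For the first, let $\delta'=\delta/\kappa$ and let $x$ minimize $\Psi(\cdot,\delta')$. Then
$$a_i(x)\le\frac{\Psi(\delta')}{\log(1/\delta')}\le\Psi(1/4)\lesssim \frac L{\Delta_K^2}.$$
The last step uses the midpoint of $I$, where $a_i,b_i\le2/\Delta_K^2$. Hence $K\log(e+a_i(x))\lesssim\kappa$, and so $H_1\lesssim\Psi(\delta')$. Now apply Theorems 4.1 and 4.3.

(ii) The upper bound follows from Theorem 4.1 with $H_2$. For the lower bound, fix $x\in I$ and let $g=|w_i-x|\le\Delta_i$. Lemma 5.2(i) gives
$$n_i\ge\max\{V(x),V(w_i)\}/g^2\ge V(w_i)/\Delta_i^2.$$
If $g\le1/2$, then the larger of $w_i,x$ is at most $3/4$ or the smaller is at least $1/4$. That point has $V\ge g/4$, so $n_i\ge1/(4\Delta_i)$. If $g>1/2$, the same bound follows from $n_i\ge1$. Thus $h_i\le5n_i$, and Theorem 4.3 applies. ∎

### B.4. Proof of Proposition 4.8

(i) On $[w',w^*]$, the function $V$ is within a factor $2$ of $V(w^*)$. Also $\Delta^2\le V(w^*)$. By Lemma 5.2(i), all $a_i$ and $b_i$ are $\gtrsim V(w^*)/\Delta^2$ for every $x\in I$, and they have this order at the midpoint. Since $\|\mathbf 1\|\asymp L(w^*+1/K)$, Theorem 4.5 gives the claim.

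(ii) We use the symmetry argument of Chen et al. (2017). We may assume that the expected time is finite on every relabeling. For $C\subseteq[L]$, let $\mathbb P_C$ have weight $w^*$ on $C$ and $w'$ elsewhere. For $|C|=K$ and $j\notin C$, Fact A.2 gives
$$\mathbb E_C[N_j]\,d(w',w^*)\ge d\big(\mathbb P_C(\hat S=C),\ \mathbb P_{C\cup\{j\}}(\mathcal T<\infty,\hat S=C)\big).$$

Average over all pairs $(C,j)$. The first probability is always at least $3/4$. The second has average at most $1/(K+1)$, because the $K+1$ pairs with the same union give disjoint events. By joint convexity of $d$, the average of $\mathbb E_CN_j$ is at least
$$\frac{d(3/4,1/(K+1))}{d(w',w^*)}\gtrsim\frac{V(w^*)}{\Delta^2}\log(K+1).$$
Since $L-K\ge L/2$ and $w'\ge w^*/2$, Lemma 5.1(i) gives the $\log K$ part of the bound for some $C$. Part (i) gives the $\log(1/\delta)$ part for every $C$. ∎

### B.5. Proof of Lemma 5.1

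(i) We have $N_i\le\mathcal T$ and $\sum_iN_i\le K\mathcal T$. Whether an item is observed is decided before its outcome is read. So the expected number of clicks is $\sum_iw_i\mathbb EN_i$, and this is at most $\mathbb E\mathcal T$.

(ii) At most $Y$ rounds satisfy (a), and at most $\sum_iZ_i/K$ satisfy (b). Any $i\in D_m$ lies in every $D_t$, so at most $Z_i$ rounds satisfy (c). ∎

### B.6. Proof of Lemma 5.2

Parts (i) and (ii) are trivial if $q\in\{0,1\}$. Otherwise,
$$d(p,q)=\int_q^p\frac{p-t}{V(t)}\,dt=(p-q)^2\int_0^1f(v)\,dv,\qquad f(v):=\frac{1-v}{V(q+v(p-q))}.$$
Since $V$ is concave and $V(p)\ge0$, the function $f$ is nonincreasing.

(i) This follows from $(1-v)/\bar V\le f(v)\le f(0)$.

(ii) The same substitution gives $d(\frac{p+q}2,q)=(p-q)^2\int_0^1fg$, where $g(v)=(\frac12-v)_+/(1-v)$. The function $g$ is also nonincreasing. Chebyshev's integral inequality gives $\int fg\ge\int f\int g$, and $\int_0^1g=(1-\log2)/2>1/7$.

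(iii) There are weights on both sides of $x$, so by the symmetry $t\mapsto1-t$ we may assume $x\le1/2$. Part (i) then gives $d(w_i,x)\le2(w_i-x)^2/x$ for every $i$. For an item $j$ with $w_j<x$, this yields $a_j\ge1/(2x)\ge1$.

If $w_i\le2x$, then $d(x,w_i)\ge(w_i-x)^2/(4x)\ge d(w_i,x)/8$, so $b_i\le8a_i$. If $w_i>2x$, then $d(x,w_i)\ge(w_i-x)^2/(2w_i)\ge x/4$, so $b_i\le8a_j$. ∎

### B.7. Proof of Lemma 5.3

If $b_i=0$, then $w_i\in\{0,1\}$ and $M_i=0$ almost surely. So we may assume $b_{[1]}>0$.

If $b_i>0$, Lemma 5.2(ii) gives $d(y_i,w_i)\ge1/(7b_i)$. By Fact A.1, for $v\ge1$,
$$\mathbb P(M_i>7b_iv)\le\sum_{k\ge0}e^{-2^kv}\le e^{1-v}.$$
The $M_i$ are independent. We can therefore couple them with independent standard exponential variables $E_i$ so that $M_i\le7b_i(1+E_i)$.

Let $\omega_i=(w_i+1/K)b_i\le2b_{[1]}$. We have $\mathbb Ee^{tE_i}\le e^{2t}$ for $0\le t\le1/2$. The exponential Markov inequality with parameter $1/(4b_{[1]})$ gives
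$$\sum_i\omega_iE_i\le2\sum_i\omega_i+4zb_{[1]}$$
except with probability $e^{-z}$.

Next, index the items by decreasing $b_i$. Except with probability $\sum_rr^{-2}e^{-z}\le2e^{-z}$, the $r$-th exponential is at most $2\log r+z$ for every $r$. In that case $\max_ib_iE_i\le2B+zb_{[1]}$.

Substituting both bounds into $\|M\|\le7\|b\|+7\|(b_iE_i)_i\|$ proves the first claim. Integrating over $z$ and using $b_{[1]}\le\|b\|$ proves the second. ∎

### B.8. Proof of Lemma 5.4

By Fact A.1, an upper bound of some optimal item fails with probability at most $K\sum_se^{-\beta(K,s)}\le\frac{\pi^2}6\cdot\frac\delta9$.

Each pair $(r,s)$ is assigned to at most one item, before any entry of that block is read. So some lower bound fails with probability at most $\sum_{r,s}e^{-\beta(r,s)}\le(\frac{\pi^2}6)^2\frac\delta9$. The two bounds sum to less than $\delta/2$.

Suppose that $\mathcal E$ holds and that the returned set $A$ contains some $j>K$. Then some $i\le K$ lies outside $A$, and $w_j\ge\ell_j\ge u_i-\epsilon\ge w_K-\epsilon$. ∎

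### B.9. Proof of Lemma 5.5

Validity gives $u_i>x$ for $i\le K$ and $\ell_j<x$ for $j>K$. At most $K$ items have $\ell_i>x$, so every item outside $A$ has $\ell_i\le x$.

**A needy item exists.** Suppose there is none. Each item outside $A$ then has $u_j<x$ or is not wide, so $u_j\le x+\epsilon/2$. Each optimal item has $\ell_i>x$ or is not wide, so $\ell_i\ge x-\epsilon/2$. Since $A$ holds the $K$ largest lower bounds, $\min_{i\in A}\ell_i\ge x-\epsilon/2$. The algorithm would then have stopped, a contradiction.

**The second list.** The needy items outside $A$ are exactly the wide items outside $A$ with $u_j\ge x$. They form a prefix of the ordering in Step 4. Hence that step yields (a), yields (b), or observes all needy items outside $A$ with no click among them.

**The first list.** The wide items of $A$ with $\ell_i\le x$ form a prefix of the list in Step 3. This prefix consists of the needy items of $A$ and the obstacles
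$$O:=\{j\in A:\ j\text{ is wide and }u_j<x\}.$$
Every obstacle is suboptimal and has $\ell_j<x-\epsilon/2$.

There are as many optimal items outside $A$ as suboptimal items in $A$. So we can choose a set $O'$ of $|O|$ optimal items outside $A$. Each $i\in O'$ has $\ell_i\le\min_{j\in A}\ell_j<x-\epsilon/2$ and $u_i>x$, so it is needy.

**Combining the lists.** Let $\xi_i$ be the next unread entry of item $i$. Given the past, these are independent $\mathrm{Bern}(w_i)$ variables.

- If $\xi_j=0$ for all $j\in O$, then Step 3 yields (a) or observes all needy items of $A$. Together with Step 4, this makes the round productive.
- If $\xi_i=1$ for some $i\in O'$, then Step 4 yields (a) or (b).

Put $\alpha=\prod_{j\in O}(1-w_j)$ and $\alpha'=\prod_{i\in O'}(1-w_i)$. Optimal items have larger weights, so $\alpha'\le\alpha$. The round is therefore unproductive with probability at most $(1-\alpha)\alpha'\le(1-\alpha)\alpha\le1/4$. ∎

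### B.10. Proof of Lemma 5.6

Count the rounds $t\le m$ that are played, start with valid bounds, and are unproductive. By Lemma 5.5 and the Azuma–Hoeffding inequality, this count exceeds $m/2$ with probability at most $e^{-m/8}\le\delta/8$.

For $\xi\sim\mathrm{Bern}(p)$ we have $\mathbb Ee^{\xi-2p}\le1$. Revealing the observations one at a time thus shows that $\mathbb E\exp(Y-2\sum_iw_iZ_i)\le1$. Hence $Y\le2\sum_iw_iZ_i+m/8$ except with probability $\delta/8$.

With probability at least $1-3\delta/4$, both bounds and $\mathcal E$ hold. If round $m$ is then played, Lemma 5.1(ii) gives $m/2\le2\|Z\|+m/8$. So $m\le6\|Z\|$. ∎

### B.11. Proof of Lemma 5.7

Write $\mathbb P=\mathbb P_w$, $\tau=\mathbb E\mathcal T$ and $\lambda=\delta^{1/4}\le2^{-1/2}$. Suppose that
$$\mathbb P(\Lambda_J<\lambda)>1/10\quad\text{for every nonempty }J\subseteq G.\tag{B.1}$$
We show that $\tau\gtrsim\Psi_G(x)$.

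**The terms $1$ and $a_i\log(1/\delta)$.** Let $i\in G$. Since $\Lambda_i=1$ when $N_i=0$, (B.1) gives $\mathbb EN_i\ge1/10$.

The function $\phi(t)=t-1-\log t$ is nonnegative, and it decreases on $(0,1]$. By Fact A.2, $\mathbb E\Lambda_i\le1$ and
$$\mathbb EN_i/a_i=\mathbb E[-\log\Lambda_i]\ge\mathbb E\phi(\Lambda_i)\ge\phi(\lambda)/10\gtrsim\log(1/\delta).$$

**A total variation bound.** Let $J\subseteq G$ be nonempty, with $b_i>0$ for all $i\in J$. Then $w_i\in(0,1)$ for these items. Let $m\ge0$ be an integer with $\mathbb P(\max_{i\in J}N_i>m)\le1/20$.

Let $Q_i$ be the law under which the first $m$ entries of item $i$ are $\mathrm{Bern}(x)$ and everything else is unchanged. Put $Q_J=|J|^{-1}\sum_{i\in J}Q_i$. By (B.1), the event
$$F=\{\mathcal T<\infty,\ \max_{i\in J}N_i\le m,\ \Lambda_J<\lambda\}$$
has $\mathbb P(F)\ge1/20$. Unread entries contribute a factor of conditional mean one to $dQ_i/d\mathbb P$. Hence $Q_J(F)=\mathbb E[\Lambda_J\mathbf 1_F]\le\lambda\mathbb P(F)$, and
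$$\mathrm{TV}(\mathbb P,Q_J)\ge(1-\lambda)/20\ge1/70.\tag{B.2}$$

**The term $b_i$.** If $b_i>0$, take $J=\{i\}$ and $m=\lfloor20\,\mathbb EN_i\rfloor$, which is allowed by Markov's inequality. Since $\mathrm{KL}(Q_i\|\mathbb P)=m/b_i$, Pinsker's inequality and (B.2) give $\mathbb EN_i\gtrsim b_i$.

We now have $\mathbb EN_i\gtrsim n_i$ for all $i\in G$. Lemma 5.1(i) gives $\tau\gtrsim\|n\mathbf 1_G\|$.

**The term $B$.** We use the truncated second moment method from sparse detection (see Ingster and Suslina, 2003). Let $J$ consist of the $r$ items of $G$ with the largest $b_i$. Let $b_*$ be the smallest of these values, and assume $b_*>0$. Take $m=\lfloor20\tau\rfloor$, which is allowed because $N_i\le\mathcal T$.

Under $\mathbb P$, the densities $\Gamma_i=dQ_i/d\mathbb P$ are independent with mean one. Put
$$\bar\Gamma=\frac1r\sum_{i\in J}\Gamma_i\mathbf 1\{\Gamma_i\le\sqrt r\}.$$
Then $\mathrm{Var}\,\bar\Gamma\le r^{-1/2}$. Since $t\log(1/t)\le1$, we have $\mathbb E_{Q_i}(\log\Gamma_i)_+\le m/b_*+1$. For $r\ge2$, Markov's inequality gives
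$$1-\mathbb E\bar\Gamma=\frac1r\sum_{i\in J}Q_i(\Gamma_i>\sqrt r)\le\frac{2(m/b_*+1)}{\log r}.$$
Because $\bar\Gamma\le dQ_J/d\mathbb P$, (B.2) yields
$$\frac1{70}\le\mathbb E(1-\bar\Gamma)_+\le r^{-1/4}+\frac{2(m/b_*+1)}{\log r}.$$
For $r$ above a universal constant, this forces $\tau\gtrsim b_*\log r$. For smaller $r$, the same conclusion follows from $\tau\gtrsim\max_{i\in G}b_i$. Maximizing over $r$ completes the proof. ∎

### B.12. Proof of Theorem 4.1

We first show that Algorithm 1 stops within $O(H)$ rounds with probability at least $1-\delta$. Below, $C$ is a large universal constant, and the hidden constants do not depend on it.

We have $H_1,H_2\ge\frac12\log(1/\delta)$, by Lemma 5.2(iii) and because $h_i\ge1/2$. So Lemma 5.6 applies to both $m=\lceil CH_1\rceil$ and $m=\lceil CH_2\rceil$.

**The bound $H_1$.** Let $x$ attain the minimum in $H_1$. Put $m=\lceil CH_1\rceil$, $R=600K^2$ and $\nu_i=\nu(a_i,R)$.

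Consider a block of item $i$ of size $2^s>\max\{\nu_i,M_i\}$. It is not misleading, so its mean $\hat p$ is at least $y_i$ if $i\le K$ and at most $y_i$ if $i>K$. Lemma 5.2(ii) and Fact A.3 give
$$2^sd(\hat p,x)\ge2^sd(y_i,x)\ge2^s/(7a_i)>\beta(R,s).$$
If $i>K$, completing this block makes $u_i<x$. If $i\le K$, it makes $\ell_i>x$, provided that the ticket is at most $R$. In both cases the item is never needy again.

Suppose that ticket $r$ for a block $s\ge1$ is issued within $m$ rounds. Then $r$ items have at least $2^s-1\ge2^{s-1}$ observations each, so $r2^{s-1}\le2Km$. Thus $r<R$ whenever $2^s>4Km/R$. It follows that
$$Z_i\le4\Big(\nu_i+M_i+\frac{4Km}R\mathbf 1\{i\le K\}\Big).$$
Since $\|\mathbf 1_{[K]}\|\le3K$, we obtain
$$6\|Z\|\le24\big(\|\nu\|+\|M\|\big)+0.48\,m.\tag{B.3}$$

By definition, $\|\nu\|\lesssim H_1$. Also, $\log r\le\log K+r/K$ and $rb_{[r]}\le\sum_ib_i$, so $B\le b_{[1]}\log K+\|b\|$. Apply Lemma 5.3 with $z=\log(12/\delta)$, and then Lemma 5.2(iii). With probability at least $1-\delta/4$,
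$$\|M\|\lesssim\|b\|+b_{[1]}\log(K/\delta)\lesssim H_1.$$
For large $C$, (B.3) then gives $6\|Z\|<m$. By Lemma 5.6, round $m$ is played with probability at most $\delta$.

**The bound $H_2$.** Let $x$ be the midpoint of $I$, so that $|w_i-x|\ge\Delta_i/2$. Put $m=\lceil CH_2\rceil$ and $\gamma_i=\Delta_i+\epsilon$. By Fact A.1, every block of every item $i$ satisfies $2^sd(\hat p,w_i)\le\beta(L,s)$, except with probability $2L\sum_se^{-\beta(L,s)}\le\delta/4$. Assume that this holds.

Consider a block with $2^s>\nu(h_i,L)$, and put $\rho=\beta(L,s)/2^s$. Fact A.3 gives $\rho<1/(512h_i)$. Let $q$ be either confidence limit computed from this block. Tickets are at most $L$, so $d(\hat p,q)\le\rho$.

Put $\eta=\max\{|\hat p-w_i|,|\hat p-q|\}$. Since $V$ is $1$-Lipschitz, Lemma 5.2(i) gives $\eta^2\le2\rho(V(w_i)+2\eta)$. If $\eta\ge\gamma_i/16$, we would have
$$\frac{\eta^2}{V(w_i)+2\eta}\ge\frac1{256h_i}>2\rho,$$
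which is impossible. So after this block, $\ell_i>w_i-\gamma_i/8$ and $u_i<w_i+\gamma_i/8$.

If $\Delta_i\ge\epsilon$, these bounds exclude $x$. If $\Delta_i<\epsilon$, the item is no longer wide. Hence $Z_i\le4\nu(h_i,L)$, and $\|Z\|\lesssim H_2$. For large $C$, Lemma 5.6 again shows that round $m$ is played with probability at most $\delta$.

**Combining the copies.** Replacing $\delta$ by $2^{-k}\delta$ multiplies $H$ by at most $k+1$. The $j$-th step of copy $k$ occurs by time $2^kj$. So copy $k$ stops by time $O(2^k(k+1)H)$, except with probability $2^{-k}\delta\le1/8$. These events are independent across copies, which gives
$$\mathbb E\mathcal T\lesssim\sum_{k\ge1}8^{-(k-1)}2^k(k+1)H\lesssim H.$$
In particular, $\mathcal T<\infty$ almost surely.

By Lemma 5.4, some copy returns a wrong answer with probability at most $\sum_k2^{-k}\delta/2=\delta/2$. Copy $1$ stops by time $O(H)$ except with probability $\delta/2$. A union bound proves the high-probability claim. ∎

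### B.13. Proof of Theorem 4.3

Let $\Psi_+=\Psi_{[K]}$ and $\Psi_-=\Psi_{[L]\setminus[K]}$. Among the $r$ largest $b_i$, at least $\lceil r/2\rceil$ belong to one of these two groups. Since $\log r\le\log\lceil r/2\rceil+1$, we get $B\le\Psi_++\Psi_-$. Hence
$$\Psi(x,\delta)\le2\big(\Psi_+(x)+\Psi_-(x)\big).$$

On $I$, the function $\Psi_+$ is continuous and nondecreasing, and it diverges as $x\uparrow w_K$. The function $\Psi_-$ is continuous and nonincreasing, and it diverges as $x\downarrow w_{K+1}$. So they agree at some point, where both are at least $\Psi(\delta)/4$. By continuity, there are $x_1<x_2$ in $I$ with
$$\Psi_+(x_1)\ge\Psi(\delta)/5,\qquad\Psi_-(x_2)\ge\Psi(\delta)/5.$$

Suppose that a $(0,\delta,K)$-PAC algorithm has $\mathbb E_w\mathcal T<c\,\Psi(\delta)/5$, with $c$ as in Lemma 5.7. The lemma gives nonempty sets $J_+\subseteq[K]$ and $J_-\subseteq[L]\setminus[K]$ such that, with probability at least $4/5$, both $\Lambda_{J_+}(x_1)$ and $\Lambda_{J_-}(x_2)$ are at least $\delta^{1/4}$.

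For $i\in J_+$ and $j\in J_-$, change $w_i$ to $x_1$ and $w_j$ to $x_2$. The result is an instance with optimal set $([K]\setminus\{i\})\cup\{j\}$. On it, the algorithm returns $[K]$ with probability at most $\delta$. Applying Fact A.2 and averaging over $i$ and $j$, we get
$$\delta\ge\mathbb E_w\big[\Lambda_{J_+}(x_1)\Lambda_{J_-}(x_2)\mathbf 1\{\hat S=[K]\}\big]\ge\sqrt\delta\,\big(\tfrac45-\delta\big)\ge0.55\sqrt\delta.$$
This contradicts $\sqrt\delta\le1/2$. ∎

### B.14. Proof of Theorem 4.5

By Theorem 4.3, only the upper bound remains. We verify a fixed answer, as in Karnin (2016), and interleave the test with a general algorithm, as in Aronow et al. (2026).

Let $x$ minimize $\Psi(\cdot,\delta)$. The test takes $x$ and the numbers $y_i,a_i$ as fixed parameters. Item $i$ *passes* when it first completes a block that has size at least $7a_i\log(4/\delta)$ and is not misleading. Each pulled list starts with as many unpassed items as possible, and the outcomes of any fillers are discarded. Once all items have passed, the test returns $[K]$.

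**Correctness.** Let $\tilde w$ be an instance whose optimal set is not $[K]$. Then $\tilde w_i<\tilde w_j$ for some $i\le K<j$, so $\tilde w_i\le x$ or $\tilde w_j\ge x$. Fix an item for which the corresponding inequality holds. By Fact A.1 and Lemma 5.2(ii), it ever passes with probability at most
$$\sum_{k\ge0}(\delta/4)^{2^k}\le\delta/2.$$

**Time under $w$.** Let $D_t$ be the set of unpassed items, and treat each step as a round. Every round is productive, and
$$Z_i\le4\big(1+7a_i\log(4/\delta)+M_i\big).$$
As in Lemma 5.1(i), $\mathbb EY=\sum_iw_i\mathbb EZ_i$. By Lemmas 5.1(ii) and 5.3, the expected number of steps is at most
$$\mathbb E\|Z\|\lesssim\|n\|+B=\Psi(\delta).$$

Finally, alternate the steps of this test with those of CascadeLUCB$(0,\delta/2,K)$, and return the first answer. The combined algorithm is $(0,\delta,K)$-PAC, and its expected time under $w$ is $O(\Psi(\delta))$. ∎
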